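# Fixpoints in Non-Normal Modal Description and First-Order Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixpoint operators allow modal languages to express common belief and long-term ability. Combined with quantifiers and interpreted on relational frames, they lead to logics that are not recursively axiomatisable. We show that neighbourhood semantics can remove this obstacle. We study the first-order monotone μ-calculus on constant domains, with equality, rigid names and non-rigid relations. Quantifiers, modalities and fixpoints nest freely, except that recursion variables of positive arity must occur under a modality. The family of non-normal systems of Dalmonte, Mazzullo, Ozaki and Troquard has fourteen monotone members. For the six that have neither agglomeration (**C**) nor factivity (**T**), we prove that a finitary calculus based on Kozen's induction rule is strongly complete. For the other eight, satisfiability is $\Sigma^1_1$-hard. With nullary recursion variables only, validity is recursively enumerable exactly when **C** is absent. For the six systems, and with all recursion variables under modalities, we also prove that the $\mathcal{ALC}$ fragment with global ontologies is ExpTime-complete, and that the two-variable fragment with counting and parameter-free fixpoints is decidable.

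## 1 Introduction

*Non-normal modal logics* give up some of the principles that relational semantics imposes on knowledge, obligation and ability. They are interpreted on *neighbourhood frames*, which list for each world the propositions that an agent knows, is obliged to realise, or can bring about. Dalmonte, Mazzullo, Ozaki and Troquard [6] combine 39 such systems with the description logic $\mathcal{ALC}$ and give NExpTime upper bounds. They ask whether these bounds can be lowered, and they propose strategic reasoning and richer object languages as the next steps.

Strategic reasoning concerns what an agent can achieve in an unbounded number of steps, and so it calls for *fixpoint operators*. The same holds for common belief. On relational frames, fixpoints and quantifiers combine badly: first-order temporal and common knowledge logics are not recursively enumerable [11,20]. The usual remedy is *monodicity*, which allows at most one free variable under a modality [11].

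On neighbourhood frames, the two ingredients have been studied separately. Without fixpoints, first-order non-normal logics are complete for constant domain models [3]. Without quantifiers, the Kozen–Walukiewicz theorem [12,19] carries over to the monotone μ-calculus [7], and weak logics of common belief are even strongly complete [13].

To see what the combination can express, read $\Box_s$ as 'the seller can bring about in one step'. The concept
$$\mu X.\ \mathsf{InStock}\sqcup\Box_s(\exists\mathsf{part}.\top\sqcap\forall\mathsf{part}.X)$$
describes the products that the seller can procure. These are either in stock or can be given a design whose parts can all be procured. The sentence
$$\forall x\forall y\,\big(\mathsf{orders}(x,y)\to\mu X.(\mathsf{receives}(x,y)\lor\Box_sX)\big)$$
says that the seller can eventually fill any given order, and it is not monodic. Agglomeration is unwanted here. A seller who can send the last item to either of two customers cannot send it to both.

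In this paper we prove that, for monotone modalities without **C** and **T**, the first-order μ-calculus has a strongly complete finitary calculus on constant domains (Theorem 2). The language has equality and rigid names, but no function symbols or rigid relations. Recursion variables of positive arity must occur under a modality. There is no restriction on quantification or on fixpoint alternation. In particular, these logics are compact. Neither **C** nor **T** can be added (Theorem 3), although **T** is harmless for nullary recursion variables (Corollary 1). The method also gives decision procedures (Theorems 4 and 5).

The proof uses a finite game whose positions are pairs of formulas. The main difficulty is that one formula of a pair can produce both formulas of the next, so that a fixpoint must be compared with itself. The induction rule does not directly support such comparisons. We eliminate them by means of Lyndon's interpolation theorem.

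Section 2 fixes the languages and their semantics. Section 3 presents the game, and Section 4 the axiomatisation and its limits. Section 5 treats decidable fragments. Section 6 discusses related work and open questions. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Syntax

Fix countably many variables, individual names, and relation symbols of each arity $k\ge0$. Let $J=\{1,\dots,n\}$. A *term* is a variable or a name. The formulas of $\mu\mathcal{QL}^n$ are given by
$$\varphi::=R(\bar t)\mid t=t'\mid\neg\varphi\mid\varphi\land\varphi\mid\exists x\,\varphi\mid\Box_i\varphi\mid[\mu X\bar x.\varphi](\bar t),$$
where $i\in J$. In the last clause, the *recursion variable* $X$ is a relation symbol, and $\bar x$ is a tuple of distinct variables matching its arity.

An occurrence of a symbol is *guarded* if it lies in the scope of some $\Box_i$. We require all free occurrences of $X$ in $\varphi$ to be positive and, unless $X$ is nullary, guarded. Without the second requirement, the language would contain classical least fixpoint logic. The free individual variables of $\varphi$ outside $\bar x$ are the *parameters* of the fixpoint.

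The duals $\lor,\forall,\Diamond_i,\nu$ are defined as usual, and are taken as primitive in *negation normal form* (NNF). We identify alphabetic variants. We write $\varphi[\psi/X]$ for the capture-avoiding replacement of each free $X(\bar t)$ by $\psi[\bar t/\bar x]$. A *sentence* has no free individual variables. An *equality formula* is a first-order formula without relation symbols.

The *nullary fragment* consists of the formulas whose recursion variables are all nullary. It expresses common belief, $\nu X.\bigwedge_i\Box_i(\varphi\land X)$, and Parikh's game logic [15] with quantifiers and uninterpreted atomic games.

The concepts and formulas of the description logic $\mu\mathcal{ML}^n_{\mathcal{ALC}}$ are
$$C::=A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC\mid\mu A.C,$$
$$\varphi::=C\sqsubseteq C\mid C(a)\mid r(a,b)\mid X\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\mid\mu X.\varphi,$$
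with all recursion variables positive and guarded. This extends the language of [6], and the standard translation embeds it in $\mu\mathcal{QL}^n$.

### 2.2 Semantics

**Standard models.** A *frame* is a pair $(\mathcal W,\{\mathcal N_i\}_{i\in J})$ with $\mathcal W\ne\emptyset$ and $\mathcal N_i\colon\mathcal W\to2^{2^{\mathcal W}}$. All our frames satisfy the **M**-condition: each $\mathcal N_i(w)$ is closed under supersets.

A *domain* is a non-empty set $\Delta$ together with an interpretation of the names. A *standard model* consists of a frame, a domain, and a subset of $\mathcal W\times\Delta^k$ for each $k$-ary relation symbol. First-order constructs are evaluated at each world as usual. The formula $\Box_i\varphi$ holds at $w$ iff the set of worlds where $\varphi$ holds, under the same assignment, belongs to $\mathcal N_i(w)$. Finally, $\mu X\bar x.\varphi$ denotes the least prefixed point of the operator that $\varphi$ defines on subsets of $\mathcal W\times\Delta^{|\bar x|}$. A formula is *valid* in a model if it holds at all worlds under all assignments.

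For description logics we also consider the *varying domain* models of [6]. There, each world $w$ has its own non-empty domain $\Delta_w$ and its own interpretation of the names. An element $d\in\Delta_w$ satisfies $\Box_iC$ iff $\mathcal N_i(w)$ contains the set of worlds where $d$ exists and satisfies $C$.

**General models.** A *general model* has the same components as a standard one, together with a family of *admissible* subsets of the sets $\mathcal W\times\Delta^k$. This family includes the interpretations of the relation symbols. Now $\mu$ denotes the least *admissible* prefixed point. Under every admissible reinterpretation of the relation symbols, we require that:

- these least prefixed points exist;
- every relation defined by a formula, with any values for its other variables, is admissible.

Standard models are the general models in which all relations are admissible.

### 2.3 Frame Conditions and Formula Satisfiability

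We use the following conditions, imposed for all $i\in J$, $w\in\mathcal W$ and $\alpha,\beta\in\mathcal N_i(w)$.

| Condition | Requirement |
|---|---|
| **C** | $\alpha\cap\beta\in\mathcal N_i(w)$ |
| **N** | $\mathcal W\in\mathcal N_i(w)$ |
| **T** | $w\in\alpha$ |
| **D** | $\mathcal W\setminus\alpha\notin\mathcal N_i(w)$ |
| **P** | $\emptyset\notin\mathcal N_i(w)$ |

Throughout, $L$ is a combination of **M** with some of these conditions. Up to equivalence, this gives the fourteen monotone systems of [6]. We call $L$ *plain* if it contains neither **C** nor **T**. The plain systems are **M**, **MN**, **MP**, **MNP**, **MD** and **MND**.

Let $\theta$ be a sentence, thought of as a global ontology. A set $\Gamma$ of sentences is *$L$-satisfiable under $\theta$* if it holds at some world of a standard model that validates $\theta$ and whose frame satisfies $L$.

## 3 Games for Formula Satisfiability

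We show that a sentence satisfied in a general model is satisfied in a standard model with the same domain. The first step is to turn formulas into systems of equations.

Let $Q$ be a finite set of fresh relation symbols, called *states*. A *modal atom* has the form $\Box_iq(\bar t)$ or $\Diamond_iq(\bar t)$ with $q\in Q$. A *one-step formula* is built by $\land,\lor,\exists,\forall$ from $\top$, $\bot$, modal atoms, and first-order literals without states. A *system* $S=(Q,\Omega,\delta)$ gives each state $q$ a *priority* $\Omega(q)\in\{1,\dots,\ell\}$ and a one-step formula $\delta_q(\bar x)$, where $|\bar x|$ is the arity of $q$.

In a general model, a *valuation* $V$ assigns an admissible relation $V_q$ to each state. Valuations are ordered by componentwise inclusion, and $\delta$ is a monotone map on them. If $X$ assigns admissible relations to the states of priority $j$, then $V[X]$ is $V$ overwritten by $X$.

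Put $\mathsf{Sol}_0(\delta,V)=V$. The *$j$-th operator over $V$* is
$$X\longmapsto\big(\delta_q(\mathsf{Sol}_{j-1}(\delta,V[X]))\big)_{\Omega(q)=j}.$$
Put $\mathsf{Sol}_j(\delta,V)=\mathsf{Sol}_{j-1}(\delta,V[X])$, where $X$ is the least prefixed point of this operator if $j$ is odd, and its greatest postfixed point if $j$ is even.

These points exist in every general model, and are defined by formulas that do not depend on the model. Indeed, Bekič's reduction of simultaneous fixpoints to nested ones [4] uses only their extremality, and it keeps all occurrences of states guarded. The *solution* of $S$ is $\mathsf{Sol}_\ell(\delta,V)$, which does not depend on $V$.

**Lemma 1.** *From a sentence $\varphi$ one can compute a system with a nullary state $q_0$ such that, in every general model, the solution assigns to $q_0$ the set of worlds where $\varphi$ holds.*

Fix a system $S$ and a domain $\Delta$. An *orbit* is an orbit of tuples under the permutations of $\Delta$ that fix the elements named in $S$. For each length there are finitely many orbits, each defined by a quantifier-free equality formula.

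A *position* is a triple $(q_1,q_2,o)$, where $o$ is an orbit whose length is the sum of the arities of $q_1$ and $q_2$. Its *instances* are the pairs $(q_1(\bar d_1),q_2(\bar d_2))$ with $\bar d_1\bar d_2\in o$. We write $\mathsf{Meet}(V,V')$ for the set of positions with an instance $(a,a')$ such that, at some world, $a$ holds under $V$ and $a'$ holds under $V'$.

A one-step formula can also be evaluated in a pair $(\mathfrak A,U)$, where $\mathfrak A$ is a classical structure on $\Delta$ and $U$ is a set of ground modal atoms. The set $\mathsf{Dem}(U,U')$ of *demands* consists of the positions with an instance $(a,a')$ such that, for some $i$,
$$\Box_ia\in U\text{ and }\Diamond_ia'\in U',\qquad\text{or}\qquad\Diamond_ia\in U\text{ and }\Box_ia'\in U'.$$
By the **M**-condition, $\alpha\in\mathcal N_i(w)$ and $\mathcal W\setminus\beta\notin\mathcal N_i(w)$ imply $\alpha\cap\beta\ne\emptyset$. So if $U$ and $U'$ are the modal atoms true at one world under $V$ and $V'$, respectively, then
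$$\mathsf{Dem}(U,U')\subseteq\mathsf{Meet}(V,V').\tag{1}$$

A triple $(K_1,K_2,G)$ of sets of positions is *feasible* at $(q_1,q_2,o)$ if for some (equivalently, every) $\bar d_1\bar d_2\in o$ there are $\mathfrak A,U_1,U_2$ such that, for $s=1,2$,
$$(\mathfrak A,U_s)\models\delta_{q_s}(\bar d_s),\qquad\mathsf{Dem}(U_s,U_s)\subseteq K_s,\qquad\mathsf{Dem}(U_1,U_2)\subseteq G.$$

In the *satisfiability game*, Builder chooses a feasible triple at the current position. Refuter then chooses the next position in one of two ways.

- In a *parallel move*, he chooses from $G$. Each side of the new position descends from the same side of the old one.
- In a *split of side $s$*, he chooses from $K_s$. Both sides of the new position descend from side $s$.

In all our games, a player who cannot move loses. An infinite sequence of states is *good* if the highest priority occurring infinitely often in it is even. Builder wins an infinite play if every infinite line of descent is good.

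A *round* is the part of a play up to the next split. Given sets of positions $H_1,\dots,H_\ell$, Builder wins a round in the following cases:

- Refuter cannot move;
- the round is infinite and both sides are good;
- the round ends with a split of side $s$ into a position of $H_m$, where $m$ is the highest priority on side $s$ from the start of the round up to and including the position that is split.

Let $\Psi_0(H_1,\dots,H_\ell)$ be the set of positions from which she can win the round. This map is monotone. Let $\Psi_j(H_{j+1},\dots,H_\ell)$ be the least fixpoint of $H_j\mapsto\Psi_{j-1}(H_j,\dots,H_\ell)$ if $j$ is odd, and its greatest fixpoint if $j$ is even.

**Theorem 1.** *For every position $p$, the following are equivalent, where $Z$ denotes the solution of $S$.*

- (a) *$p\in\mathsf{Meet}(Z,Z)$ in some general model with domain $\Delta$.*
- (b) *$p\in\Psi_\ell$.*
- (c) *$p\in\mathsf{Meet}(Z,Z)$ in some standard model with domain $\Delta$.*

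The hard implication is from (a) to (b), because fixpoints in a general model need not be reached by ordinal approximation. It rests on two lemmas.

The first deals with parallel moves. In the *product game* of a system in a general model, Builder chooses at $p$ valuations $V,V'$ with $p\in\mathsf{Meet}(\delta(V),\delta(V'))$. Refuter chooses the next position from $\mathsf{Meet}(V,V')$. Builder wins an infinite play if both sides are good.

**Lemma 2.** *If $Z$ is the solution of a system in a general model, then Builder wins its product game from every position in $\mathsf{Meet}(Z,Z)$.*

The second lemma deals with splits. The requirement $\mathsf{Dem}(U,U)\subseteq H$ is negative in $U$, so it cannot be added to the equations. We replace it by positive consequences that are strong enough for the game.

**Lemma 3.** *For each set $H$ of positions there are one-step formulas $\delta^H_q$, for $q\in Q$, that use only the names of $S$ and have the following properties over $\Delta$.*

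- (a) *$\delta^H_q$ implies $\delta_q$. The converse holds in $(\mathfrak A,U)$ whenever $\mathsf{Dem}(U,U)\subseteq H$.*
- (b) *Suppose that $\bar d_1\bar d_2\in o$, that $(\mathfrak A,U_s)\models\delta^{K_s}_{q_s}(\bar d_s)$ for $s=1,2$, and that $\mathsf{Dem}(U_1,U_2)\subseteq G$. Then $(K_1,K_2,G)$ is feasible at $(q_1,q_2,o)$.*

## 4 Axiomatisation on Constant Domains

Let $L$ be plain and let $\theta$ be a sentence. The calculus $\vdash_{L,\theta}$ has the axioms and rules of classical first-order logic with equality, for all $\mu\mathcal{QL}^n$ formulas, and it has $\theta$ as an axiom. Its remaining axioms and rules are listed below. Here $\varepsilon$ is an equality formula and $m$ abbreviates $[\mu X\bar x.\varphi](\bar x)$.

| Name | Axiom or rule |
|---|---|
| (Mon) | from $\varphi\to\psi$ infer $\Box_i\varphi\to\Box_i\psi$ |
| (Eq) | $\varepsilon\land\Box_i\varphi\to\Box_i(\varepsilon\land\varphi)$ |
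| (Fix) | $\varphi[m/X]\to m$ |
| (Ind) | from $\varphi[\psi/X]\to\psi$ infer $m\to\psi$ |
| (N), if $\mathbf N\in L$ | $\Box_i\top$ |
| (P), if $\mathbf P\in L$ | $\neg\Box_i\bot$ |
| (D), if $\mathbf D\in L$ | $\Box_i\varphi\to\Diamond_i\varphi$ |

The axiom (Eq) reflects that equality and the size of the domain are the same at all worlds. A set of sentences is *consistent* if no finite conjunction of its members is refutable.

**Theorem 2.** *Let $L$ be plain. A set of $\mu\mathcal{QL}^n$ sentences is consistent in $\vdash_{L,\theta}$ iff it is $L$-satisfiable under $\theta$.*

A Henkin construction gives a general model, and Theorem 1 allows us to replace it by a standard one. The restriction to plain systems is necessary, even without an ontology.

**Theorem 3.** *If $\mathbf C\in L$, then $L$-satisfiability of sentences of the nullary fragment is $\Sigma^1_1$-hard. If $\mathbf T\in L$, then $L$-satisfiability of $\mu\mathcal{QL}^n$ sentences is $\Sigma^1_1$-hard.*

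We thus obtain a classification of the fourteen monotone systems.

**Corollary 1.** *On constant domain models based on $L$-frames:*

1. *validity in $\mu\mathcal{QL}^n$ is recursively enumerable iff $\mathbf C\notin L$ and $\mathbf T\notin L$;*
2. *validity in the nullary fragment is recursively enumerable iff $\mathbf C\notin L$.*

*In all the recursively enumerable cases, the logic is compact.*

## 5 Decidable Fragments

The game is finite, and feasibility is a classical satisfiability question. Theorem 1 therefore gives decision procedures when that question stays within a decidable logic.

**Theorem 4.** *Let $L$ be plain. The $L$-satisfiability of a $\mu\mathcal{ML}^n_{\mathcal{ALC}}$ formula under a global $\mu\mathcal{ML}^n_{\mathcal{ALC}}$ formula is ExpTime-complete, on both constant and varying domains.*

For the plain systems, this answers the question of [6] about ExpTime membership, in a much larger language.

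Let $\mu\mathcal C^2$ be the fragment with two individual variables, counting quantifiers, names, and relation symbols of arity at most two, in which all recursion variables are guarded and fixpoints have no parameters. It is not monodic. It covers inverse roles, nominals, number restrictions, modalised roles, and guarded fixpoints of roles.

**Theorem 5.** *Let $L$ be plain. The $L$-satisfiability of a $\mu\mathcal C^2$ sentence under a $\mu\mathcal C^2$ sentence is decidable on constant domains.*

## 6 Discussion

We have determined which monotone systems of [6] have a recursively axiomatisable first-order μ-calculus, given a strongly complete calculus for each of them, and identified two decidable fragments.

Several ingredients come from earlier work. Vardi [18] observed that, without **C**, modal demands involve only two formulas. Hausmann and Schröder [10] turned this into a small satisfiability game for the propositional alternation-free monotone μ-calculus, which is the closest predecessor of ours. Lemma 1 adapts the usual translation of formulas into automata [4,7]. Lemma 2 is close to Santocanale's two-sided games for free μ-lattices [17]. Our canonical model adapts the constant domain construction of Arló-Costa and Pacuit [3].

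The closest completeness theorems are the propositional ones of Enqvist, Seifan and Venema [7] and of Lismont and Mongin [13]. Abou El Wafa and Platzer [1] study a different first-order μ-calculus, whose states are variable assignments, and prove relative completeness results. We know of no earlier complete finitary calculus for a modal μ-calculus with unrestricted first-order quantification. To our knowledge, the elimination of splits by interpolation is also new.

Three questions remain open. First, our derivations of nullary formulas may use recursion variables of positive arity, and we do not know whether these can be avoided. Second, we have not determined the complexity of $\mu\mathcal C^2$. Finally, superadditive coalition modalities produce demands with more than two formulas, to which Lemma 3 does not apply. It would be interesting to know whether Theorem 2 extends to non-empty coalitions.

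## A Proofs for Section 3

Call a valuation $Z$ *$j$-solved* for $\delta$ if $Z=\mathsf{Sol}_j(\delta,Z)$. The following facts follow from the definition by induction on $j$, and we use them freely.

- $\mathsf{Sol}_j(\delta,V)$ depends only on the part of $V$ above priority $j$, and agrees with $V$ there. It is $j$-solved, and it is monotone in $V$ and in $\delta$.
- If $Z$ is $j$-solved and $j\ge1$, then $Z$ is $(j-1)$-solved, and $Z_q=\delta_q(Z)$ whenever $\Omega(q)\le j$.

### Proof of Lemma 1

Put $\varphi$ in NNF, and let $\sigma$ range over $\mu,\nu$. All equivalences below hold in every general model.

*Step 1: guarding.* A formula whose recursion variables are all guarded is equivalent to one in which every fixpoint operator lies under a modality. To see this, argue by induction, transforming the body of each fixpoint and then unfolding it once. The polarity and guardedness of free symbols are preserved.

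Now treat the subformulas $\sigma X.\psi$ with $X$ nullary, innermost first. Bring $\psi$ into the form just described. Replace the unguarded occurrences of $X$ by $\bot$ if $\sigma=\mu$, and by $\top$ if $\sigma=\nu$. These occurrences are evaluated at the current world, so the prefixed points, respectively the postfixed points, do not change.

We record a consequence for later use:

> (†) Every formula is equivalent to a first-order combination of atomic formulas and formulas $\Box_i\psi$.

*Step 2: parameters.* Working from the outside in, replace each $[\sigma X\bar x.\psi](\bar t)$ with parameters $\bar z$ by
$$[\sigma X'\bar x\bar z.\ \psi[X'(\bar x,\bar z)/X]](\bar t,\bar z).$$
The new operator acts separately on the slice for each value of $\bar z$. The old formula defines an admissible fixpoint of it. Slices of admissible relations are admissible, so this fixpoint is extremal.

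*Step 3: equations.* For each subformula $\psi$ we construct a system and a one-step formula $\alpha$. Under every admissible interpretation of the free relation symbols, $\psi$ will be equivalent to $\alpha$ evaluated at the solution. We also maintain two invariants:

- symbols that are positive in $\psi$ are positive in $\alpha$ and in the system;
- symbols that are guarded in $\psi$ do not occur in $\alpha$.

A literal is its own $\alpha$, with the empty system. For $\land$ and $\lor$, combine the two one-step formulas and take the disjoint union of the systems, which is solved componentwise. A quantifier is simply applied to $\alpha$.

For $\Box_i\psi$ or $\Diamond_i\psi$, with free variables $\bar x$, add a state $q$ of priority 1 with $\delta_q=\alpha$. The new one-step formula is $\Box_iq(\bar x)$ or $\Diamond_iq(\bar x)$. No equation mentions $q$, so the old states keep their values.

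Finally, consider $[\sigma X\bar x.\psi](\bar t)$, with $\alpha$ and $S$ given for $\psi$. The symbol $X$ does not occur in $\alpha$. For each state $q$ occurring in $\alpha$, add a copy $\hat q$, and let $\hat\alpha$ be $\alpha$ written with the copies. Give all copies one priority above the existing ones, odd if $\sigma=\mu$ and even if $\sigma=\nu$. Both $q$ and its copy, if it has one, get the formula $\delta_q[\hat\alpha/X]$. The new one-step formula is $\hat\alpha[\bar t/\bar x]$. The invariants are preserved.

To check correctness, let $g$ send a value of $X$ to the solution of $S$, restricted to the states in $\alpha$. Let $f$ be the map defined by $\alpha$. Then $\psi$ defines $f\circ g$, while the top operator of the new system is $g\circ f$. The claim is now the rolling rule $\sigma(f\circ g)=f(\sigma(g\circ f))$, which follows from monotonicity and extremality alone.

For the sentence $\varphi$ itself, add a state $q_0$ of priority 1 with $\delta_{q_0}=\alpha$. ∎

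### Proof of Lemma 2

Let $Z$ be $j$-solved and let $Z'$ be $j'$-solved. Let $\mathcal P_{j,j'}(Z,Z')$ be the product game with two changes:

- Builder must choose $V\le Z$ and $V'\le Z'$;
- the play *stops*, and Builder wins, at any position whose left priority exceeds $j$ or whose right priority exceeds $j'$.

We show by induction on $j+j'$ that Builder wins this game from all of $\mathsf{Meet}(Z,Z')$. The case $j=j'=\ell$ gives the lemma. If $j=0$ or $j'=0$, the play stops at once. So assume $j,j'\ge1$.

*Case 1: $j$ or $j'$ is odd.* By symmetry, let $j$ be odd. Let $B$ be the set of positions in $\mathsf{Meet}(Z,Z')$ from which Builder does not win. For $\Omega(q)=j$, define $X_q$ by removing from $Z_q$ every $(w,\bar d)$ for which there are $(q,q',o)\in B$ and $\bar d'$ with
$$\bar d\bar d'\in o\quad\text{and}\quad(w,\bar d')\in Z'_{q'}.$$
The relation $X_q$ is admissible, because $B$ is finite and orbits are definable. Put $Y=\mathsf{Sol}_{j-1}(\delta,Z[X])$, so that $Y\le Z$.

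Builder wins $\mathcal P_{j,j'}(Z,Z')$ from all of $\mathsf{Meet}(Y,Z')$. She first follows a winning strategy for $\mathcal P_{j-1,j'}(Y,Z')$. If that game stops, it does so at a position in $\mathsf{Meet}(Y,Z')$. Either the larger game stops there too, or the left priority is $j$. In the second case the position is outside $B$, by the definition of $X$, and she switches to a winning strategy.

Now let $(q,q',o)\in\mathsf{Meet}(\delta(Y),Z')$ with $\Omega(q)=j$. If the play does not stop there, then $Z'_{q'}=\delta_{q'}(Z')$, so Builder may choose $(Y,Z')$ and win. Either way, the position is outside $B$.

Since also $\delta_q(Y)\subseteq\delta_q(Z)=Z_q$, we obtain $\delta_q(Y)\subseteq X_q$. So $X$ is a prefixed point of the $j$-th operator over $Z$. By leastness, $X_q=Z_q$ for all $q$ of priority $j$. Hence $Y=Z$, and Builder wins from all of $\mathsf{Meet}(Z,Z')$.

*Case 2: $j$ and $j'$ are even.* Builder alternates between winning strategies for $\mathcal P_{j-1,j'}(Z,Z')$ and $\mathcal P_{j,j'-1}(Z,Z')$. Suppose that one of these games stops and the larger game does not. Then the position is in $\mathsf{Meet}(Z,Z')$ and has left priority $j$, respectively right priority $j'$. She makes the legal move $(Z,Z')$ and starts the other strategy.

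If some phase lasts forever, she wins. If there are infinitely many phases, the highest priorities recurring on the two sides are $j$ and $j'$, and she wins again. ∎

### Proof of Lemma 3

We use Lyndon's theorem [14] in the following form. Every valid first-order implication has an interpolant in which a relation symbol other than equality occurs positively (negatively) only if it does so on both sides. We treat names as free variables.

Represent $U_1$ and $U_2$ by two disjoint copies of the symbols $\Box_iq$ and $\Diamond_iq$, regarded as relation symbols. The inclusion $\mathsf{Dem}(U_s,U_t)\subseteq K$ is expressed by a first-order sentence $\mathsf{safe}_K(U_s,U_t)$ in which these symbols occur only negatively.

Suppose that $(K_1,K_2,G)$ is not feasible at $(q_1,q_2,o)$. With disjoint tuples $\bar x_1,\bar x_2$, put
$$A_s=\delta_{q_s}(U_s,\bar x_s)\land\mathsf{safe}_{K_s}(U_s,U_s),\qquad B=o(\bar x_1,\bar x_2)\land\mathsf{safe}_G(U_1,U_2).\tag{2}$$
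Then $A_1\land A_2\land B$ has no model on $\Delta$.

The equality theory of $\Delta$, in the finitely many names of $S$, is categorical in the cardinality $|\Delta|$. By the Löwenheim–Skolem and compactness theorems, there is an equality sentence $\varepsilon$ of this theory such that $\varepsilon\land A_1\land A_2\land B$ is unsatisfiable.

Let $\iota_1(\bar x_1)$ be a Lyndon interpolant of
$$A_1\to\neg\exists\bar x_2\,(\varepsilon\land B\land A_2).$$
The left side does not mention $U_2$, and the right side is positive in $U_1$. So the NNF of $\iota_1$ is a one-step formula over $U_1$. Next, let $\iota_2(\bar x_2)$ be a Lyndon interpolant of the valid implication
$$A_2\to\neg\exists\bar x_1\,(\varepsilon\land B\land\iota_1).$$
For the same reason, $\iota_2$ is a one-step formula over $U_2$. Each $A_s$ implies $\iota_s$, and $\iota_1\land\iota_2\land B$ has no model on $\Delta$.

Do this for each of the finitely many positions and triples that are infeasible there. Let $\delta^H_q$ be the conjunction of $\delta_q$ with all the formulas $\iota_s$ obtained with $q_s=q$ and $K_s=H$.

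Point (a) holds because $A_s$ implies $\iota_s$. If the triple in (b) were not feasible, the hypotheses of (b) would give a model of $\iota_1\land\iota_2\land B$ on $\Delta$. ∎

The strengthened equations preserve every solution that respects $H$.

**Lemma 4.** *In a general model, let $Z$ be $j$-solved for $\delta$, and let $\mathsf{Meet}(Z,Z)\subseteq H$. Then $\delta^H(Z)=\delta(Z)$, and $Z$ is $j$-solved for $\delta^H$.*

*Proof.* The first assertion follows from (1) and Lemma 3(a). We prove the second by induction on $j$, the case $j=0$ being trivial.

Let $F$ and $F'$ be the $j$-th operators over $Z$ for $\delta$ and $\delta^H$, and let $X$ and $X'$ be their extremal fixpoints. Then $X$ is the priority-$j$ part of $Z$. Since $F'\le F$, we have $X'\le X$.

For any $X''\le X$, the valuation $Y=\mathsf{Sol}_{j-1}(\delta,Z[X''])$ lies below $Z$, so $\mathsf{Meet}(Y,Y)\subseteq H$. By the induction hypothesis, $Y=\mathsf{Sol}_{j-1}(\delta^H,Z[X''])$ and $\delta^H(Y)=\delta(Y)$. Thus $F$ and $F'$ agree on all $X''\le X$.

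Hence $X$ and $X'$ are fixpoints of both operators, and extremality gives $X=X'$. It follows that $\mathsf{Sol}_j(\delta^H,Z)=\mathsf{Sol}_{j-1}(\delta^H,Z)=Z$. ∎

### Proof of Theorem 1

Clearly (c) implies (a).

**From (a) to (b).** Fix a general model with domain $\Delta$. Given sets of positions $H_1,\dots,H_\ell$, let $Y_{\ell+1}$ be the empty valuation, and put
$$Y_j=\mathsf{Sol}_j(\delta^{H_j},Y_{j+1}).$$
The valuation $Y_j$ depends only on $H_j,\dots,H_\ell$.

*Claim 1.* $\mathsf{Meet}(Y_1,Y_1)\subseteq\Psi_0(H_1,\dots,H_\ell)$.

*Proof of Claim.* Define a system $S^*$ with states $(q,m)$, for $\Omega(q)\le m\le\ell$. The state $(q,m)$ lies in *layer* $m$ and has priority $\Omega(q)+2\ell m$. Its formula is $\delta^{H_m}_q$, with each state $r$ replaced by
$$r^{m}=(r,\max(m,\Omega(r))).$$

Let $Z^*$ be the solution of $S^*$. The equations of a layer mention no lower layer, and higher layers have higher priorities. So each layer of $Z^*$ solves the equations of that layer with the higher layers held fixed. Downward induction on $m$ now gives $Z^*_{r^m}=(Y_m)_r$ for all $r$.

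Hence, if $(q_1,q_2,o)\in\mathsf{Meet}(Y_1,Y_1)$, then $((q_1,\Omega(q_1)),(q_2,\Omega(q_2)),o)$ lies in $\mathsf{Meet}(Z^*,Z^*)$. By Lemma 2, Builder wins the product game of $S^*$ from there. She plays the round by simulating her winning strategy.

Suppose that the simulated position is $((q_1,m_1),(q_2,m_2),o)$, where $m_s$ is the highest priority seen so far on side $s$. The strategy prescribes valuations $V_1,V_2$. Let $\hat V_s$ be the valuation $r\mapsto(V_s)_{r^{m_s}}$ of $Q$, and put $G=\mathsf{Meet}(\hat V_1,\hat V_2)$.

There are a world and a tuple $\bar d_1\bar d_2\in o$ such that $\delta^{H_{m_s}}_{q_s}(\bar d_s)$ holds at that world under $\hat V_s$, for $s=1,2$. By (1) and Lemma 3(b), the triple $(H_{m_1},H_{m_2},G)$ is feasible. Builder plays it.

If Refuter splits, she wins the round. A parallel move to $(r_1,r_2,o')\in G$ is simulated by the legal reply $(r_1^{m_1},r_2^{m_2},o')$. In an infinite round, $m_1$ and $m_2$ are eventually constant. From then on, the real and simulated priorities on each side differ by an even constant, so both sides are good. ∎

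*Claim 2.* For all $j\le\ell$ and all $H_{j+1},\dots,H_\ell$, the valuation $Z=\mathsf{Sol}_j(\delta,Y_{j+1})$ satisfies
$$\mathsf{Meet}(Z,Z)\subseteq\Psi_j(H_{j+1},\dots,H_\ell).$$

*Proof of Claim.* We use induction on $j$. The case $j=0$ is Claim 1.

Let $j\ge2$ be even, and choose $H_j=\mathsf{Meet}(Z,Z)$. By Lemma 4, $Y_j=Z$, and so $Z=\mathsf{Sol}_{j-1}(\delta,Y_j)$. The induction hypothesis gives $H_j\subseteq\Psi_{j-1}(H_j,\dots,H_\ell)$. Thus $H_j$ is contained in the greatest fixpoint, as required.

Let $j$ be odd, and choose $H_j=\Psi_j(H_{j+1},\dots,H_\ell)$. Put $Z'=\mathsf{Sol}_{j-1}(\delta,Y_j)$. By the induction hypothesis,
$$\mathsf{Meet}(Z',Z')\subseteq\Psi_{j-1}(H_j,\dots,H_\ell)=H_j.$$
Lemma 4 then gives $Z'=\mathsf{Sol}_{j-1}(\delta^{H_j},Y_j)=Y_j$. It also gives
$$\delta_q(Z')=\delta^{H_j}_q(Y_j)=(Y_j)_q\qquad\text{for }\Omega(q)=j.$$
So the priority-$j$ part of $Y_j$ is a fixpoint of the $j$-th operator over $Y_{j+1}$ for the original equations $\delta$. By leastness, $Z\le Z'$. Hence $\mathsf{Meet}(Z,Z)\subseteq H_j$. ∎

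Taking $j=\ell$ proves (b).

**From (b) to (c).** We use the game characterisation of nested fixpoints on powersets [5]. Let $A$ be a set, let $\Omega\colon A\to\{1,\dots,\ell\}$, and let $f\colon2^A\to2^A$ be monotone. Define the solution of $f$ as in Section 3. In the *fixpoint game*, the first player chooses at $a\in A$ a set $B$ with $a\in f(B)$, and her opponent chooses the next element from $B$. She wins an infinite play if its highest recurring priority is even. Then she has a winning strategy from $a$ iff $a$ belongs to the solution.

First let $A$ consist of the pairs $(p,m)$ of a position and a priority, with $\Omega(p,m)=m$. Identify subsets of $A$ with tuples $\bar H=(H_1,\dots,H_\ell)$, and put $f(\bar H)=\Psi_0(\bar H)\times\{1,\dots,\ell\}$. The solution is $\Psi_\ell\times\{1,\dots,\ell\}$.

So from $p\in\Psi_\ell$, Builder can play the satisfiability game as follows. At the start of each round, she takes the tuple $\bar H$ given by a winning strategy in this fixpoint game, and she plays to win the round for $\bar H$. If the round ends with a split into $p'\in H_m$, with $m$ as in the definition of a round, she treats $(p',m)$ as her opponent's reply.

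This strategy is winning. If an infinite play has finitely many splits, every line of descent ends in one side of the last round, and so it is good. Otherwise, an infinite line of descent must follow, in every round, the side that is split. Its highest recurring priority is then the highest recurring $m$, which is even.

We now build a tree of worlds from the strategy. Each world $w$ carries:

- a finite play from $p$ that follows the strategy;
- an instance $(a^w_1,a^w_2)$ of its last position;
- witnesses $\mathfrak A^w,U^w_1,U^w_2$, for this instance, of the triple that Builder plays next.

The root carries the play consisting of $p$ alone. The relation symbols are interpreted at $w$ by $\mathfrak A^w$.

Fix $i\in J$. A *row* is a pair $b=(s,a)$ with $\Box_ia\in U^w_s$. A *column* is a pair $c=(t,a')$ with $\Diamond_ia'\in U^w_t$. For each row $b$ and column $c$, create a child $w^i_{bc}$. Its instance is $(a',a)$ if $(s,t)=(2,1)$, and $(a,a')$ otherwise. This extends the play by a legal move, which is parallel if $s\ne t$ and a split of side $s$ if $s=t$.

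Let $\mathcal N_i(w)$ consist of the sets that include $\{w^i_{bc}\mid c\text{ a column}\}$ for some row $b$. This defines a standard model.

It remains to show that each $a^w_s$ holds at $w$ under the solution of $S$. We use the fixpoint game for $\delta$ in this model. At the atom $a^w_s$ at $w$, the first player chooses the valuation consisting of the atoms at children of $w$ that descend from side $s$.

Under this valuation, every $\Box_ia\in U^w_s$ holds at $w$, because $a$ holds along a whole row. Every $\Diamond_ia'\in U^w_s$ holds at $w$, because $a'$ holds along a whole column, which meets every row. One-step formulas are positive in modal atoms, so the move is legal.

Continuing in this way, every infinite play follows a line of descent, which is good. Hence both atoms at the root hold, and $p\in\mathsf{Meet}(Z,Z)$. ∎

## B Proofs for Section 4

**Lemma 5.** *Let $\Gamma$ be consistent in $\vdash_{L,\theta}$. After adding countably many names, $\Gamma$ holds at a world of a general model in which every element has a name and all axioms of the calculus are valid.*

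*Proof.* Extend $\Gamma$ to a maximal consistent set $w_0$ that has a witness for each existential sentence it contains. Let $\Delta$ be the set of names modulo the equalities in $w_0$. The equality sentences in $w_0$ are exactly those true in $\Delta$. Write $\Vdash\varphi$ if $\vdash\varepsilon\to\varphi$ for some such sentence $\varepsilon$.

*Claim 3.* The relation $\Vdash$ is closed under (Mon) and (Ind).

*Proof of Claim.* Fix $\varepsilon$. From $\vdash\varepsilon\land\varphi\to\psi$, the rule (Mon) and the axiom (Eq) give $\vdash\varepsilon\land\Box_i\varphi\to\Box_i\psi$.

Next, we show that if $\vdash\varepsilon\to(\psi_k\leftrightarrow\psi'_k)$ for all $k$, then
$$\vdash\varepsilon\to(\varphi[\bar\psi/\bar X]\leftrightarrow\varphi[\bar\psi'/\bar X]).\tag{3}$$
We use induction on $\varphi$. The modal case follows from the previous paragraph. For a fixpoint $\mu Y\bar y.\chi$, let $m$ and $m'$ be its two substitution instances, applied to $\bar y$. Under $\varepsilon$, the formulas $\varepsilon\to m'$ and $m'$ are equivalent. So the induction hypothesis for $\chi$ and (Fix) give
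$$\vdash\chi[\bar\psi/\bar X,(\varepsilon\to m')/Y]\to(\varepsilon\to m').$$
By (Ind), $\vdash m\to(\varepsilon\to m')$. The converse is symmetric, and the remaining cases are classical.

Finally, suppose that $\vdash\varepsilon\to(\varphi[\psi/X]\to\psi)$. By (3), $\vdash\varphi[(\varepsilon\to\psi)/X]\to(\varepsilon\to\psi)$, and (Ind) applies. ∎

Let $\mathcal W$ be the set of all maximal consistent sets with witnesses that contain the equality sentences true in $\Delta$.

*Claim 4.* A sentence $\varphi$ belongs to every $w\in\mathcal W$ iff $\Vdash\varphi$.

*Proof of Claim.* The usual step-by-step construction works, provided that witnesses can be found among the existing names. So suppose that $\not\Vdash\neg(\chi\land\exists x\,\psi)$, and let $\bar a$ list the names in $\theta,\chi,\psi$.

There are finitely many orbits of elements over $\bar a$. Hence $\not\Vdash\neg(\chi\land\exists x\,(o(x)\land\psi))$ for one such orbit $o$. If $o$ is the singleton of a name in $\bar a$, that name is a witness.

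Otherwise, let $c$ name an element of $o$. Suppose that $\vdash\varepsilon(c,\bar b,\bar a)\to\neg(\chi\land\psi(c))$, with $\varepsilon$ true in $\Delta$ and all its names displayed. Replacing $c$ and $\bar b$ by variables in the derivation gives
$$\vdash\exists\bar y\,\varepsilon(x,\bar y,\bar a)\to\neg(\chi\land\psi(x)).$$
By symmetry, $\forall x\,(o(x)\to\exists\bar y\,\varepsilon(x,\bar y,\bar a))$ is true in $\Delta$. This contradicts the choice of $o$. So $c$ is a witness. ∎

The admissible relations are the sets $\|\psi\|=\{(w,\bar d)\mid\psi(\bar d)\in w\}$. Interpret $R$ by $\|R(\bar x)\|$. Let $\mathcal N_i(w)$ consist of the supersets of the sets $\|\chi\|$ with $\Box_i\chi\in w$.

By induction on $\varphi$, its value when symbols $\bar R$ are reinterpreted by $\|\bar\psi\|$ is $\|\varphi[\bar\psi/\bar R]\|$. Only two cases need comment. By Claims 3 and 4, $\|\chi\|\in\mathcal N_i(w)$ iff $\Box_i\chi\in w$. For a fixpoint, (Fix) shows that $\|m\|$ is a prefixed point, and Claims 3 and 4 show that it lies below every admissible prefixed point. So we have a general model, and $\Gamma$ holds at $w_0$. ∎

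The next lemma removes the ontology. For $\psi$ in NNF and a fresh nullary $X$, let $\psi^X$ be the result of replacing, recursively, each $\Box_i\chi$ by $\Box_i(X\land\chi)$ and each $\Diamond_i\chi$ by $\Diamond_i(X\land\chi)$. For sentences $\theta,\chi$ in NNF, put
$$\theta^*=\nu X.\theta^X,\qquad\chi^\theta=\theta^*\land\chi^X[\theta^*/X].$$

**Lemma 6.** *In a general model that validates $\theta$, the sentences $\chi^\theta$ and $\chi$ are equivalent. If $\chi^\theta$ is satisfied in a standard model, then $\chi$ is satisfied in a standard model that has the same domain and validates $\theta$.*

*Proof.* If $\theta$ is valid, then $\mathcal W$ is a postfixed point of $\theta^X$. So $\theta^*$ is valid, and the first assertion follows.

For the second, let $\mathcal W'$ be the set of worlds where $\theta^*$ holds. Restrict the model to $\mathcal W'$, with $\mathcal N'_i(w)=\mathcal N_i(w)\cap2^{\mathcal W'}$. Interpret $X$ by $\mathcal W'$. We claim that if $\psi^X$ holds at $w\in\mathcal W'$, then $\psi$ holds at $w$ in the restriction. We use induction on $\psi$, for all interpretations of the other relation symbols.

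For the modal cases, let $\beta$ be the truth set of $X\land\psi^X$. By the induction hypothesis, $\psi$ holds throughout $\beta$ in the restriction. If $\beta\in\mathcal N_i(w)$, then $\beta\in\mathcal N'_i(w)$. If $\beta$ meets every member of $\mathcal N_i(w)$, then it meets every member of $\mathcal N'_i(w)$. For fixpoints, use induction on the ordinal stages, noting that restriction to $\mathcal W'$ preserves unions and intersections.

Since $\theta^X$ holds throughout $\mathcal W'$, the restriction validates $\theta$. It also satisfies $\chi$. ∎

We also remove the frame conditions. Let $\theta_L$ be the conjunction of $\theta$ with the axioms (N) and (P) that belong to $L$. If $\mathbf D\in L$, let $\tau$ replace, recursively, each $\Box_i\psi$ by $\Box_i\psi\land\Diamond_i\psi$. Otherwise, let $\tau$ be the identity.

**Lemma 7.** *Let $L$ be plain. Then $\Gamma$ is $L$-satisfiable under $\theta$ iff $\tau\Gamma$ is **M**-satisfiable under $\tau\theta_L$. Both directions preserve the domain.*

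*Proof.* The conditions **N** and **P** hold iff their axioms are valid. On frames satisfying **D**, the translation $\tau$ preserves meaning. This gives the forward direction, and also the converse when $\mathbf D\notin L$.

If $\mathbf D\in L$, replace $\mathcal N_i(w)$ by $\{\alpha\in\mathcal N_i(w)\mid\mathcal W\setminus\alpha\notin\mathcal N_i(w)\}$. The new frame satisfies **M** and **D**. The value of $\varphi$ in the new model is that of $\tau\varphi$ in the old one. ∎

### Proof of Theorem 2

For soundness, consider a standard model that validates $\theta$ and is based on an $L$-frame. All axioms are valid in it, and all rules preserve validity in it.

For completeness, let $\Gamma$ be consistent. Take the general model $\mathcal G$, with domain $\Delta$ and world $w_0$, constructed in Lemma 5. Its admissible relations are definable and it validates the axioms, so $\tau$ preserves meaning in $\mathcal G$. Thus $\theta'=\tau\theta_L$ is valid in $\mathcal G$, and $\tau\Gamma$ holds at $w_0$. By Lemma 7, it suffices to find a standard model that validates $\theta'$ and has a world satisfying the same sentences as $w_0$.

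Let $\chi$ be a sentence satisfied in $\mathcal G$. Apply Lemma 1 to $\chi^{\theta'}$, and apply Theorem 1 to the position with $q_0$ on both sides. By Lemma 6, we obtain a standard model $\mathcal M_\chi$ with domain $\Delta$ that validates $\theta'$ and satisfies $\chi$.

Form the disjoint union of these models. A set is a neighbourhood of a world of $\mathcal M_\chi$ iff its restriction to $\mathcal M_\chi$ is one. Add a new world $r$ with the same classical structure as $w_0$. Put $\alpha\in\mathcal N_i(r)$ iff, for some sentence $\Box_i\chi$ true at $w_0$, the set $\alpha$ contains all the old worlds that satisfy $\chi$.

Restriction to $\mathcal M_\chi$ commutes with all operators and with the stages of fixpoints. So truth at the old worlds is unchanged.

If $\Box_i\chi$ holds at $w_0$, then it holds at $r$. Suppose that $\Box_i\chi'$ fails at $w_0$. For each $\Box_i\chi$ true at $w_0$, the **M**-condition shows that $\chi\land\neg\chi'$ is satisfied in $\mathcal G$. It is therefore satisfied at an old world. Hence $\Box_i\chi'$ fails at $r$.

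So $r$ and $w_0$ agree on atomic sentences and on sentences $\Box_i\chi$. Every element has a name, so by (†) they agree on all sentences. In particular, $\theta'$ holds at $r$, and hence it is valid. ∎

### Proof of Theorem 3

We reduce from the following $\Sigma^1_1$-complete problem [9]. Given finitely many tile types and one of them, $t_0$, is there a tiling of $\mathbb N\times\mathbb N$ with $t_0$ occurring infinitely often in the bottom row?

Use binary symbols $R_h,R_v$, a unary symbol $B$, and a unary symbol $P_t$ for each tile type. Write $\Box$ for $\Box_1$. Let $\mathsf{grid}$ be the first-order sentence saying that:

- each element satisfies exactly one $P_t$ and has an $R_v$-successor;
- $R_h(x,y)$, $R_v(x,x')$ and $R_v(y,y')$ imply $R_h(x',y')$;
- tiles match horizontally along $R_h$ and vertically along $R_v$.

*The case $\mathbf C\in L$.* Let $\gamma$ be the conjunction of $\mathsf{grid}$, of $\exists!x\,B(x)$, and of $\forall\bar x\,(R(\bar x)\to\Box R(\bar x))$ for each $R$ among $R_h$, $R_v$ and the $P_t$. Put
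$$\mathsf{step}(\psi)=\exists x\exists y\,\big(B(x)\land R_h(x,y)\land\Diamond(B(y)\land\psi)\big),$$
$$\varphi=\nu Y.\mu X.\ \gamma\land\Big(\mathsf{step}(X)\lor\big(\exists x\,(B(x)\land P_{t_0}(x))\land\mathsf{step}(Y)\big)\Big).$$

Given a recurring tiling, take $\mathcal W=\mathbb N$, and let $\mathcal N_i(k)$ consist of the supersets of $\{k,k+1\}$. This frame satisfies all the conditions of Section 2.3. Put the tiled grid at every world, with $B=\{(k,0)\}$ at world $k$. Then $\varphi$ holds everywhere.

Conversely, let $\varphi$ hold at a world $w_0$ of a standard model whose frame satisfies **M** and **C**. Each world satisfying $\varphi$ has a *rank*: the stage at which it enters the inner fixpoint when $Y$ is the truth set of $\varphi$.

We choose worlds $w_k$ satisfying $\varphi$, with $B$-elements $d_k$. We also choose elements $g(i,j)$, with $g(i,0)=d_i$. At $w_k$, the following facts will hold:

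- $R_h(d_i,d_{i+1})$, for $i<k$;
- $R_v(g(i,j),g(i,j+1))$, for $i+j<k$.

Given $w_k$, the formula $\varphi$ provides an element $d_{k+1}$ with $R_h(d_k,d_{k+1})$, and a set $\beta$ that meets every member of $\mathcal N_1(w_k)$. All worlds in $\beta$ satisfy $\varphi\land B(d_{k+1})$. Unless $P_{t_0}(d_k)$ holds at $w_k$, they all have smaller rank than $w_k$.

Consider the facts listed above, the fact $R_h(d_k,d_{k+1})$, and the tile atoms true at $w_k$ of the elements $g(i,j)$ with $i+j\le k$. There are finitely many of these. By $\gamma$ and **C**, the set of worlds where they all hold belongs to $\mathcal N_1(w_k)$. Choose $w_{k+1}$ in its intersection with $\beta$, and extend each existing column by an $R_v$-successor there.

The tile of $g(i,j)$ never changes from $w_{i+j}$ onwards. Applying $\mathsf{grid}$ at sufficiently late worlds shows that these tiles form a tiling. Ranks cannot decrease forever, so $t_0$ recurs in the bottom row.

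*The case $\mathbf T\in L$.* Put
$$\rho(y)=\big[\mu Xx.\ (B(x)\land P_{t_0}(x))\lor\exists z\,(R_h(x,z)\land\Box X(z))\big](y),$$
and consider the sentence
$$\mathsf{grid}\land\exists x\,B(x)\land\forall x\,\big(B(x)\to\exists y\,(R_h(x,y)\land\rho(y))\big).$$
A recurring tiling gives a model with one world $w$, where $\mathcal N_i(w)=\{\{w\}\}$ and $B$ is the bottom row.

Conversely, under **T**, the formula $\Box X(z)$ implies $X(z)$. By induction on stages, $\rho(d)$ then yields an $R_h$-path, within the same world, from $d$ to an element satisfying $B$ and $P_{t_0}$. So there is an infinite $R_h$-path on which $t_0$ recurs. By $\mathsf{grid}$, it extends to a tiling. ∎

### Proof of Corollary 1

Theorems 2 and 3 cover everything except the nullary fragment with $\mathbf T\in L$ and $\mathbf C\notin L$. Since **T** implies **D** and **P**, here $L$ is **MT** or **MNT**. Let $L'$ be **M** or **MN**, respectively.

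Replace, recursively, each $\Box_i\psi$ by $\psi\land\Box_i\psi$. The result stays in the nullary fragment, and it has the same meaning on $L$-frames. Its value in a model on an $L'$-frame is the value of the original formula on the $L$-frame with neighbourhoods $\{\alpha\in\mathcal N_i(w)\mid w\in\alpha\}$. This reduces $L$-satisfiability of sets of sentences to $L'$-satisfiability, and Theorem 2 applies. ∎

## C Proofs for Section 5

By Lemmas 6 and 7, it suffices to decide **M**-satisfiability of a single sentence. Take its system from Lemma 1, and let $p_0$ be the position with $q_0$ on both sides. By Theorem 1, the sentence is satisfiable with domain $\Delta$ iff $p_0\in\Psi_\ell$.

For the fragments of Section 5, Steps 1 and 2 in the proof of Lemma 1 are not needed. We keep the system polynomial in size by two conventions.

First, the two copies of $\psi$ that $\tau$ introduces share one state. The formula $\alpha$ then always has size linear in the sentence written with this sharing. Each fixpoint copies only the states occurring in $\alpha$, so there are polynomially many states and priorities.

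Second, we do not carry out the substitutions $[\hat\alpha/X]$, but keep $X$ as an abbreviation for $\hat\alpha$. These abbreviations are acyclic, since $\hat\alpha$ mentions only recursion variables bound further out.

Feasibility is satisfiability, over $\Delta$, of the formula $A_1\land A_2\land B$ from (2), together with one copy of the definitions of the abbreviations for each side. We treat $\bar x_1,\bar x_2$ as fresh names, and call the result the *feasibility sentence*. An element is *anonymous* if no name of the system denotes it.

### Proof of Theorem 4

The lower bound is inherited from $\mathcal{ALC}$ formula satisfiability.

For the upper bound on constant domains, we may assume that $\Delta$ is infinite. Indeed, replace $\Delta$ by $\Delta\times\mathbb N$, pull back concept and role names along the projection, and place the individual names in $\Delta\times\{0\}$. Every concept is then interpreted by the pull-back of its old extension, so all formulas keep their truth values.

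By Löwenheim–Skolem, feasibility over an infinite domain depends only on which names are equal. We try all of the exponentially many possibilities.

States have arity at most one. So there are polynomially many positions and exponentially many triples. We express each feasibility sentence, in polynomial size, in $\mathcal{ALC}$ with nominals and the universal role, where satisfiability is in ExpTime [2].

The formulas $\delta_q$, the abbreviations and the equality constraints on names translate directly. Each conjunct of a $\mathsf{safe}$ sentence says that no pair $(x,y)$ in a given orbit satisfies $A(x)\land A'(y)$. If the orbit forces $x=y$, or fixes $x$ or $y$ by a name, this is a Boolean combination of concept inclusions. The same holds if one of the atoms is nullary.

Otherwise, the orbit consists of the pairs of distinct anonymous elements. The conjunct then holds iff $A$ has no anonymous element, or $A'$ has none, or $A\sqcup A'$ has at most one. The last alternative is expressed with a fresh nominal.

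To require an infinite domain, we add that some element is denoted by none of the nominals used. Such an element can be copied infinitely often, with its concept names and successors.

For varying domains, add a concept name $\mathsf{Ex}$ for the existing elements. Relativise all quantifiers to $\mathsf{Ex}$, and translate the concept $\Box_iC$ as $\Box_i(\mathsf{Ex}\sqcap C)$. Replace each individual name $a$ by a concept name $A_a$. Add to $\theta$ that $\mathsf{Ex}$ is non-empty and that each $A_a$ is a singleton inside $\mathsf{Ex}$.

The translation of each concept agrees with that concept on existing elements. So this is a reduction to constant domains, which can be made infinite by adding non-existing elements. The singleton statements occur only positively. In a feasibility sentence, they can therefore be replaced by $A_a\equiv\{c_a\}$, with one fresh nominal $c_a$ for each $a$.

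Thus all feasible triples can be listed in exponential time. For a given $\bar H$, a round is a game on an arena of exponential size, which records the current position, the two highest priorities so far, and Builder's triple. Its winning condition is a conjunction of two parity conditions, and hence a Streett condition with $O(\ell)$ pairs.

Streett games with $N$ vertices and $k$ pairs can be solved in time $N^{O(k)}k!$ [16]. So each value of $\Psi_0$ is computable in exponential time. With $P$ positions, fixpoint iteration computes $\Psi_\ell$ from at most $(P+1)^\ell$ such values. The total time is exponential. ∎

### Proof of Theorem 5

In Step 3 of the proof of Lemma 1, treat the quantifiers $\exists^{\ge k}$ and their duals like $\exists$ and $\forall$. All states then have arity at most two. All one-step formulas are equivalent to formulas of the two-variable logic with counting $\mathcal C^2$, whose satisfiability problem is decidable, also with names [8].

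We show that the $\mathsf{safe}$ sentences can be expressed in $\mathcal C^2$ with fresh names. Fix which names of the system are equal. Each conjunct says that there are no pairwise distinct anonymous elements $\bar z,\bar u,\bar v$ with
$$A(\bar z,\bar u)\land A'(\bar z,\bar v),$$
where each of the two atoms has at most two variables. If there are at most two variables in total, there is nothing to do. Two cases remain.

- *Each of $\bar z,\bar u,\bar v$ is a single variable.* For an anonymous $z$, consider the anonymous $u\ne z$ with $A(z,u)$, and the anonymous $v\ne z$ with $A'(z,v)$. The conjunct says that one of these two sets is empty, or their union has at most one element. This is expressible in $\mathcal C^2$.

- *The tuple $\bar z$ is empty.* The conjunct says that every member of a family $\mathcal A$ meets every member of a family $\mathcal A'$, where all members are non-empty sets of size at most two. Branching twice on the elements of a member of $\mathcal A$ that is not yet met shows that $\mathcal A$ has at most four minimal transversals of size at most two. If the conjunct holds, each member of $\mathcal A'$ contains one of them. So the conjunct holds iff the members of the two families pairwise meet inside some set $\{c_1,\dots,c_8\}$. With fresh names $c_k$, this is a Boolean combination of two-variable sentences, each saying that a member of one family contains exactly certain $c_k$.

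It remains to ensure that all of Builder's moves are feasible over one domain, which may be finite. Regard orbits as formal equality types. Enumerate the possible equalities between the names of the system, and the sets $\mathcal F$ of pairs of a position and a triple. Accept iff, for some choice:

1. $p_0\in\Psi_\ell$ when Builder may use exactly the moves in $\mathcal F$;
2. the feasibility sentences for $\mathcal F$ have a common model with the chosen equalities, when they are written with disjoint copies of the relation symbols and of the fresh names.

Both conditions are decidable. If the input is satisfiable with domain $\Delta$, they hold for the set $\mathcal F$ of all moves feasible over $\Delta$.

Conversely, let $\Delta$ be the domain of a model as in the second condition. Every move in $\mathcal F$ is feasible over $\Delta$, once the positions without instances in $\Delta$ are deleted from its triple. Giving Builder more moves and Refuter fewer replies preserves $p_0\in\Psi_\ell$. By Theorem 1, the input is satisfiable. ∎
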